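# Latent Bandits: Competing with Both Oracles.

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit problem in which $B$ users share $A$ arms and fall into clusters with identical reward distributions. The users are served concurrently, and neither the partition nor the distributions are known. Two oracles are natural benchmarks: one knows the distributions, and the other knows the partition. We give a polynomial-time algorithm that competes with both, on every instance and for each user individually. If every cluster has at least $m$ users, the regret of each user over $n$ visits is, up to logarithmic factors, at most
$$\mathfrak R^\star_n+\min\{k/\Delta,\sqrt{kn}\},\qquad k=\lceil A/m\rceil .$$
Here $\mathfrak R^\star_n$ is the best regret that can be guaranteed when the distributions are known, and $\Delta$ is the smallest gap. No separation between clusters is assumed, and their number does not appear. Lower bounds show that no term can be removed. A second bound covers arbitrary cluster sizes and arrival rates, and has the known minimax rate as its worst case.

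## 1. Introduction

A recommender system sees each client too rarely to try every item on that client. It can hope that the population consists of a few kinds of clients. If it had a model of these kinds, a few well-chosen items might reveal which kind it is facing, even if nobody likes those items. If it knew which clients are alike, it could divide the exploration among them. Usually it has neither piece of information. We ask how much of these two benefits it can still obtain.

We use the *latent bandit* model of Maillard & Mannor (2014). There is a set $\mathcal A$ of $A$ arms and a set $\mathcal B$ of $B$ users. The users are partitioned into $C$ clusters of sizes $B_1,\dots,B_C$, and $c(b)$ is the cluster of $b$. Pulling arm $a$ for user $b$ gives an independent Gaussian reward with variance $1$ and mean $\mu_{a,b}\in[0,1]$, which depends on $b$ only through $c(b)$. Let $\mu^\star_b=\max_a\mu_{a,b}$, and let $\Delta$ be the smallest positive value of $\mu^\star_b-\mu_{a,b}$. At step $t$ a user $b_t$ is revealed and the learner pulls $a_t$. The regret of user $b$ and the total regret are
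$$\mathfrak R(b)=\mathbb E\sum_{t:\,b_t=b}(\mu^\star_b-\mu_{a_t,b}),\qquad \mathfrak R=\sum_{b\in\mathcal B}\mathfrak R(b).$$

Under *regular arrivals* there are $n$ sweeps, and each user appears once per sweep. Under *random arrivals* there are $N$ steps, and the $b_t$ are drawn independently from an unknown distribution $\Upsilon$. In both cases the learner must serve the users at the same time, so it cannot learn a model from earlier users who have finished.

**Previous work** For known cluster distributions, Agrawal et al. (1989) found the asymptotically optimal regret. Simpler algorithms were analyzed by Maillard & Mannor (2014) and Hong et al. (2020), and Foster et al. (2023) give general finite-time bounds for a known model class.

For the agnostic case, Maillard & Mannor proposed `A-UCB`, with the aim of approaching the oracle that knows the partition. They analyzed it under structural conditions and left the general case open. Later guarantees assume separation (Gentile et al., 2014) or incoherence (Pal et al., 2023). Lee et al. (2023) removed such assumptions, and Lu & Zhang (2026) obtained the minimax rate $\widetilde O(\sqrt{C(A+B)N})$. That rate charges every user for a $C$-armed bandit, however easy the clusters are to tell apart.

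Kwon et al. (2022) compete with the best policy for the true model. Their users come one after another, and their sample bound is exponential in $\min\{C,n\}$. In a noiseless model, Awerbuch et al. (2005) give individual guarantees that scale with the inverse of the cluster's share of the population.

**Contribution** In Section 2 we define the benchmark $\mathfrak R^\star_n$. We show that a small value of $\mathfrak R^\star_n$ forces the existence of arms that are informative for their price (Lemma 1).

In Section 3 we introduce `Scout`, which finds such arms without estimating the cluster distributions. Theorem 1 is the bound in the abstract. It says that $A$ users per cluster can replace knowledge of the model, up to logarithmic factors and an extra $\min\{1/\Delta,\sqrt n\}$ per user. Theorem 2 allows arbitrary cluster sizes. Theorem 3 shows that the extra terms are necessary.

In Section 4 we treat random arrivals with arbitrary $\Upsilon$ (Theorem 4). All proofs are in the appendix.

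**Notations.** Let $\ell=\lceil c_0\log(2ABn)\rceil$, where $c_0$ is a sufficiently large absolute constant. The notations $O$ and $\Omega$ hide absolute constants. The notation $\widetilde O$ also hides an absolute power of $\log(2ABn)$, or of $\log(2ABN)$ for random arrivals.

## 2. Known cluster distributions.

Fix the $C$ mean vectors. Consider one user who comes $n$ times, and a policy that may depend on these vectors in any way. We define
$$\mathfrak R^\star_n=\inf_{\text{policies}}\ \max_{c}\ \big(\text{regret when the user belongs to cluster }c\big).$$
This quantity depends on the instance and is nondecreasing in $n$. It is zero when one arm is optimal for every cluster. It is always $O(\sqrt{Cn})$, since one may keep one optimal arm per cluster and run the policy of Audibert & Bubeck (2009). It is also at most the worst regret over clusters of `Single-K-UCB` (Maillard & Mannor, 2014), or of any other algorithm built for the instance.

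**Proposition 1** *Fix the cluster distributions and any algorithm, which may know them.*

*(a) Under regular arrivals with $B>Cm$, there is a partition with all $B_c\ge m$ for which some user has $\mathfrak R(b)\ge\mathfrak R^\star_n$.*

*(b) Under random arrivals, there is a partition for which $\mathfrak R\ge\frac12\sum_b\mathfrak R^\star_{\lfloor N\Upsilon(b)\rfloor}$.*

**High level intuition** Suppose that some users can reach a reward level $z$, while a reference vector $v$ stays below $z$ on every arm. As long as a user looks like $v$, a pull of arm $a$ costs about $z-v_a$. A good policy must therefore detect a deviation from $v$ before it has paid much. The following lemma is the only property of $\mathfrak R^\star_n$ that our main algorithm uses. Its proof is a change of measure in the style of Foster et al. (2023).

**Lemma 1** *Let $0<u\le1/2$ and $1/u\le R\le nu$. Let $z\in\mathbb R$ and $v\in[0,1]^{\mathcal A}$ satisfy $g_a:=z-v_a\in[u,2]$ for all $a$. Suppose that a distribution $\lambda$, supported on users with $\mu^\star_b\ge z$, satisfies*
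$$\forall a\in\mathcal A\qquad\sum_b\lambda(b)(\mu_{a,b}-v_a)^2\le\frac{g_a}{64R}.$$
*Then $R\le5\mathfrak R^\star_n$.*

## 3. The agnostic case with regular arrivals.

**High level intuition** Fix a level $z$ and a group of users. The users who can exceed $z$ may be a tiny minority, so an arm that separates typical users need not help them. We therefore begin by finding some of them.

If each user tries about $k$ random arms, the best arm of any such cluster of size $A/k$ is noticed. Further trials, restricted to the noticed arms, uncover about $A$ users who can exceed $z$. We call them *scouts*. There are enough scouts to examine all arms in parallel.

Let $v_a$ be the median mean of arm $a$ among the scouts. If some $v_a$ is near $z$, that arm helps many of them. Otherwise Lemma 1 provides affordable tests on which they deviate from $v$, and these tests divide the group in a balanced way. After logarithmically many divisions, no large cluster can still exceed its level. If no affordable tests are found, the budget was too small and we double it.

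Several ingredients are borrowed. Lee et al. (2023) and Lu & Zhang (2026) try random arms and offer the discoveries to other users, and the latter also stop early against a baseline. Balanced splitting is classical for decision trees (Kosaraju et al., 1999). We select tests by decreasing thresholds, as in Badanidiyuru & Vondrák (2014). We keep clusters in one piece with the exponential random thresholds of Bartal (1996) and Miller et al. (2013).

### 3.1. The `Scout` algorithm.

All empirical means are clipped to $[0,1]$ and computed from fresh pulls.

A **probe** of an arm with accuracy $r$ and floor $f$ pulls it up to $\lceil\ell/r^2\rceil$ times. It stops and returns $-\infty$ if, after some number $s$ of pulls, the empirical mean is below $f-\sqrt{\ell/s}$. Otherwise it returns the final empirical mean $y$.

Each user keeps a number $\beta_b$, the maximum of $0$ and of the values $y-r$ from its probes. The corresponding arm, initially arbitrary, is its **champion**. A user with nothing else to do pulls its champion.

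A **cell** $(S,W,z)$ consists of a set of users, a set of arms and a level. Given a step size $u$, we use three operations in a cell.

- A **trial** is a probe with accuracy $u/\ell^2$ and floor $z-5u$. It *succeeds* if it returns at least $z+u$.
- To **broadcast** some arms, we draw one threshold uniformly in $[z-4u,z-3u]$, and every user of $S$ makes a trial of each arm. Those who obtain a value at least equal to the threshold leave $S$. They form a *promoted* child, with arm set $\mathcal A$ and level $z+u$.
- A task has **cap** $Z$ if a user *quits* it as soon as the sum of $z-X$, over its rewards $X$ in that task, exceeds $Z$.

---

**Algorithm 1** The `Scout` algorithm.

**Require:** $n$ and integers $A\ge k_1\ge k_2\ge\dots\ge1$.

Set $\widehat R=0$. In phase $j=1,2,\dots$, let $\varepsilon=2^{-j}$, $u=\varepsilon/8$, $k=k_j$ and $R=\max\{\widehat R,k/u\}$. As soon as $R>nu$, stop and pull champions until the end. Each phase has two parts.

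1. *Check.* Each user probes its champion and then $\ell k$ uniformly random arms, with accuracy $\varepsilon/32$ and floor $\beta_b-2\varepsilon$. The check *fires* if, for some user, a later value differs from the first by an amount in $(\varepsilon/8,3\varepsilon]$.
2. If the check fires, make $\ell$ *runs*, each as follows.
   - Draw a uniformly shifted grid of mesh $8\varepsilon$. Group the users by the largest grid point $z\le\beta_b$. Each group $S$ gives a cell $(S,\mathcal A,z)$.
   - Apply Algorithm 2 to all cells in parallel, then to their children, and so on until every cell is closed. A cell is also closed once its level has been raised $86$ times.
   - If a cell reports failure, abandon the run, set $\widehat R=2R$ and update $R$.

---

**Algorithm 2** Dividing a cell $(S,W,z)$.

Let $H=\ell^2R$ and $g(x)=\max\{u,z-x\}$. Children that are not promoted inherit $z$ and the current $W$. Empty cells are discarded.

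1. *Prune.* Each user makes trials of $\ell k$ uniformly random arms of $\mathcal A$. Keep in $W$ only the arms with at least $\ell/2$ successes. If none remains, close the cell.
2. *Broadcast* $\ell k$ uniformly random arms of $W$.
3. *Recruit.* Make trials of $32\ell^2k|S|$ independent uniform pairs from $S\times W$. If there are fewer than $2A\ell^2$ successes, return $S$ as a child. Otherwise list the successful users in the order drawn, with repetitions. Assign the first $A\ell$ entries to the arms, $\ell$ per arm. Let $\omega$ be the empirical distribution of the next $A\ell^2$ entries.
4. *Locate.* Each entry assigned to $a$ pulls $a$ until its empirical mean $y$ after $s$ pulls satisfies $s\,g(y)\ge\ell^2H$. Let $v_a$ be a median of the $\ell$ values, and let $g_a=g(v_a)$. If some $v_a\ge z-u$, broadcast one such arm and return $S$ as a child.
5. *Select* a list $J$ of tests $(a,\delta)$ by Algorithm 3.
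6. *Split.* Draw $Z$ uniformly in $[\ell^8H,2\ell^8H]$. For each test, draw $Y\sim\mathrm{Exp}(1)$ and set its threshold to $\tau=\frac\delta2(1-Y/\ell)$. In one task with cap $Z$, each user of $S$ goes through $J$, pulling $a$ exactly $\lceil\ell^7/\delta^2\rceil$ times for each test to get a mean $y$. The quitters form one child. The others are grouped by the first test with $|y-v_a|\ge\tau$ and by the sign of $y-v_a$. Those with no such test form a last child.

---

**Algorithm 3** Selecting tests.

Set $P=\operatorname{supp}\omega$ and $J=\emptyset$. Let $h$ run in increasing order through those of $H,H/2,H/4,\dots$ that are at least $u$.

The *tests* of round $h$ are the pairs $(a,\delta)$ with $a\in\mathcal A$, $\delta\in\{1,\frac12,\frac14,\dots\}$ and $q:=g_a/(h\delta^2)\le1$. They are taken in a fixed order. To *perform* a test is to probe $a$ with accuracy $\delta/4$ and floor $v_a-2\delta$, obtaining a value $y$. A round consists of two tasks, each with cap $\ell^4H$.

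1. *Survey.* For each test, draw $\lceil\ell/q\rceil$ users independently from $\omega$. The users of $P$ work in parallel. Each performs, in the fixed order, one test for each time it was drawn. A draw is *flagged* if its probe returns a value with $|y-v_a|\ge7\delta/4$.
2. *Pass.* Go through the tests in order. If at least $2\ell$ flagged draws of the current test are still in $P$, *execute* it: add it to $J$, let all of $P$ perform it, and remove from $P$ those who quit or obtain $|y-v_a|\ge5\delta/4$. Return $J$ as soon as $\omega(P)\le0.9$.

If the last round ends without returning, report failure.

---

### 3.2. Regret bounds.

The algorithm runs in time polynomial in $A$, $B$ and $n$.

**Theorem 1** *Assume that every cluster has at least $m$ users, and run* `Scout` *with $k_j=k=\lceil A/m\rceil$. Then every user satisfies*
$$\mathfrak R(b)=\widetilde O\Big(\mathfrak R^\star_n+\min\Big\{\frac k\Delta,\sqrt{kn}\Big\}\Big).$$

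The algorithm is given neither $C$, $\Delta$ nor $\mathfrak R^\star_n$. For $m\le A$, the second term is the usual per-user bound of the oracle that runs `UCB` on each true cluster. By Proposition 1, `Scout` is optimal up to logarithmic factors for every family of cluster distributions for which the first term dominates. This holds even among algorithms that know the family.

**Theorem 2** *For $\rho>0$, run* `Scout` *with $k_j=\min\{A,\lceil\rho2^{-j}\rceil\}$. Then, whatever the cluster sizes, every user satisfies*
$$\mathfrak R(b)=\widetilde O\Big(\mathfrak R^\star_n+\sqrt n+\rho+\frac{An}{\rho B_{c(b)}}\Big).$$

The choice $\rho=\sqrt n$ needs no information on the instance. It gives $\widetilde O(\mathfrak R^\star_n+\sqrt n)$ to every user whose cluster has at least $A$ members.

**Illustration** Let $\Delta\le1/4$. Take $C$ arms, where arm $c$ has mean $\frac12+\Delta$ for cluster $c$ and $\frac12$ for the others. Add $\lceil\log_2C\rceil$ poor arms whose means, $0$ or $\frac14$, spell the index of the cluster. Then $\mathfrak R^\star_n=\widetilde O(1)$.

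Let $\Delta=\sqrt{C/n}$ and $m\ge A$. The minimax bound allows a regret of $\sqrt{Cn}$ per user. The algorithm `Multiple-K-UCB` of Maillard & Mannor also pays this order although it knows the distributions, because it treats users separately and never pulls the poor arms. Theorem 1 gives $\widetilde O(\sqrt{n/C})$, which is smaller by a factor $C$.

### 3.3. Lower bounds.

One might hope that the regrets of the two oracles simply add. Theorem 1 has this form when $m\le A$, but its second term stops decreasing at $m=A$. Part (b) below shows that this is unavoidable. Part (a) is a standard argument, close to that of Lattimore (2015).

**Theorem 3** *Consider any algorithm under regular arrivals.*

*(a) Let $A\ge5$, $m\le B$ and $0<\varepsilon\le1/2$. Suppose that every user has regret at most $(A-1)/(16m\varepsilon)$ on the one-cluster instance with means $\frac12,\frac12-\varepsilon,\dots,\frac12-\varepsilon$. Then there is an instance with at most two clusters and $\Delta=\varepsilon$ in which a cluster of $m$ users has average regret at least $n\varepsilon/8$.*

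*(b) For each $n\ge4$ there are $A,B,m$, polynomial in $n$ and with $m\ge An$, such that the following holds. On some instance with all $B_c\ge m$, $\Delta=1/(2\sqrt n)$ and $\mathfrak R^\star_n=O(\log n)$, the users of one cluster have average regret at least $0.15\sqrt n$.*

Taking $B=m$ in (a) gives the lower bound $\Omega(\min\{A/(m\Delta),n\Delta\})$ on instances with $\mathfrak R^\star_n=0$. Taking $\varepsilon$ of order $\min\{1,A/(\rho m)\}$ shows that the trade-off in $\rho$ in Theorem 2 is forced. Part (a) also explains why Theorem 1 needs a lower bound on the cluster sizes.

In (b), the oracle that knows the partition has average regret $O(\sqrt{An/m})=O(1)$ in each cluster. Thus either piece of information makes the regret logarithmic, while lacking both costs $\Omega(\sqrt n)=\Omega(1/\Delta)$.

## 4. The agnostic case with random arrivals.

Let $\gamma=\max_b\Upsilon(b)/\min_b\Upsilon(b)$. End a sweep when every user has appeared, and let each user repeat its arm within a sweep. There are at most $\lceil N/B\rceil$ sweeps. With high probability each contains $O(\gamma\log(2BN))$ visits of each user. Theorems 1 and 2 therefore carry over with this extra factor.

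Grouping the users by frequency removes $\gamma$ from the total regret.

**Theorem 4** *There is a polynomial-time algorithm, given $N$ and $C$, such that for every instance and every $\Upsilon$,*
$$\mathfrak R=\widetilde O\Big(\sum_{b\in\mathcal B}\mathfrak R^\star_{\lfloor N\Upsilon(b)\rfloor}+\sqrt{ACN}+\sqrt{BN}\Big).$$

The first term is necessary for the given distributions, by Proposition 1. The second is the minimax regret when the partition is known. The third is dominated by the second unless $B>AC$.

Bounding $\mathfrak R^\star_n$ by $O(\sqrt{Cn})$ recovers the rate $\widetilde O(\sqrt{C(A+B)N})$ of Lu & Zhang (2026). For every family with $\mathfrak R^\star_n=\widetilde O(\sqrt n)$, Theorem 4 replaces $CB$ by $B$.

## 5. Discussion

The agnostic problem can be solved at nearly the cost of the two easier problems together. In particular, the number of like-minded users that one needs is about the number of arms. It does not grow with the number of clusters or with the size of the population.

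The upper bounds use the rewards only through concentration. They hold for independent $1$-sub-Gaussian rewards, with $\mathfrak R^\star_n$ still computed for Gaussian rewards of the same means.

Several limits should be stated. Our proofs of Theorems 1 and 2 give the factor $\ell^{13}$, so the algorithm is not practical as written. We do not analyze `A-UCB` itself. The benchmark is a worst case over the clusters of the instance, and we do not know whether it can be replaced by an average. Finally, Theorem 3(b) concerns the users of one cluster. Whether the term $\sqrt{BN}$ is needed in the total regret remains open.

## A. Technical details for known cluster distributions.

### A.1. Proof of Proposition 1

For (a), fix the clusters of all users but one, so that each cluster already has $m$ members. The rewards of these users can be simulated. The algorithm thus induces a single-user policy for the remaining user, and we choose the worst cluster for that policy.

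For (b), let $n_b=\lfloor N\Upsilon(b)\rfloor$. The achievable regret vectors form a convex subset of $\mathbb R^C$. By the minimax theorem, there is a prior on clusters whose Bayes regret over $n_b$ visits is $\mathfrak R^\star_{n_b}$. Draw the cluster of each user independently from its prior. The other users can again be simulated. User $b$ comes at least $n_b$ times with probability at least $1/2$, independently of the rewards. Summing over $b$ gives the claim on average, and hence for some partition. ∎

### A.2. Proof of Lemma 1

**Step 1.** Fix a single-user policy. Let $T$ be the first time at which $\sum_{s\le T}g_{a_s}\ge R$. Then $T\le n$, and the sum is at most $R+2\le2R$. Hence also $T\le2R/u\le2R^2$.

Put $I_b=\sum_{s\le T}(\mu_{a_s,b}-v_{a_s})^2$. Let $\mathbb P_v$ be the law of the first $T$ steps when the means are $v$, and $\mathbb P_b$ the law for the means of user $b$. The hypothesis gives $\sum_b\lambda(b)I_b\le1/32$. So some $b$ with $\mu^\star_b\ge z$ has $\mathbb E_vI_b\le1/32$.

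**Step 2.** For this user, $\mathbb P_v(I_b>1/4)\le1/8$ and $\mathrm{KL}(\mathbb P_v\|\mathbb P_b)=\frac12\mathbb E_vI_b\le1/64$. Pinsker's inequality gives $\mathbb P_b(I_b\le1/4)\ge3/4$. On that event, by Cauchy–Schwarz,
$$\sum_{s\le T}(\mu^\star_b-\mu_{a_s,b})\ge\sum_{s\le T}g_{a_s}-\sqrt{TI_b}\ge\Big(1-\frac1{\sqrt2}\Big)R.$$
Gaps are nonnegative, so the regret of the policy is at least $R/5$. ∎

## B. Technical details for the agnostic upper bounds.

### B.1. Conventions

We let Algorithm 1 continue until its stopping rule, even if this takes more than $n$ sweeps, and then add $n$ sweeps of champions. This can only increase the regret.

While the algorithm runs, $k/u\le R\le nu$. Therefore $u\ge n^{-1/2}$ and
$$\sqrt{H/u}\le H/\ell.\tag{1}$$
The numbers of phases, of doublings of $R$, of values of $h$ and of values of $\delta$ are each at most $\ell/1000$.

A statement holds *with high probability* (whp) if it fails with probability $e^{-\Omega(\ell)}$, as long as no earlier such statement has failed. We make polynomially many of these statements in $A,B,n,\ell$. For large $c_0$ their total failure probability is at most $1/n$, which adds at most $1$ to the regret of a user.

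We use Chernoff's bound in the following form. Let $x\ge\ell/4$, and consider a sum of independent $[0,1]$ variables. If its mean is at most $x$, it is whp below $2x$. If its mean is at least $x$, it is whp above $x/2$.

Each empirical mean is computed from its own stream of rewards. We condition every stream on the event that, for all relevant $s$, the mean of its first $s$ rewards is within $\sqrt{\ell/s}$ of the true mean. The streams remain independent, and the change in total variation fits in the allowance above. Separately, by the sub-Gaussian martingale inequality, whp the total noise in the first $T$ pulls of a user in any capped task is at most $\sqrt{\ell T}$ in absolute value, for all $T$.

Consider a probe of an arm with mean $\mu$. It returns $-\infty$ only if $\mu<f$, and otherwise it errs by at most $r$. If it makes $s$ pulls, it had not stopped after $s-1$. Hence, for $r\le1$ and $f\le2$,
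$$s(f-\mu)\le2\sqrt{\ell(s-1)}+2\le4\ell/r.\tag{2}$$
The champion of $b$ always has mean at least $\beta_b$. Every user in a cell of level $z$ satisfies
$$z-6u\le\beta_b\le\mu^\star_b,\tag{3}$$
since this holds at the start of a run and after each promotion. In particular $z\le2$.

The *shortfall* of a pull of arm $a$ by user $b$, in a cell of level $z$, is $z-\mu_{a,b}$. We do not count pulls made while waiting. A task with cap $Z$ and at most $T$ pulls has total shortfall at most $Z+\sqrt{\ell T}+2$.

### B.2. Selecting tests

Write $d_{a,b}=|\mu_{a,b}-v_a|$. For a set $J$ of tests, define the *covered* users and the *expensive* users by
$$\mathrm{Cov}(J)=\{b:\exists(a,\delta)\in J,\ d_{a,b}\ge\delta\},\qquad \mathrm{Exp}(J)=\Big\{b:\sum_{(a,\delta)\in J}\frac{d_{a,b}}{\delta^2}>H\Big\}.$$

**Lemma 2** *Suppose that $\omega(b)\le64/A$ for all $b$, that $\mu^\star_b\ge z$ on the support of $\omega$, and that $v_a<z-u$ for all $a$. Whp, Algorithm 3 takes $O(\ell^4H/u)$ sweeps and gives each user shortfall $O(\ell^5H)$. It fails only if $R\le5\mathfrak R^\star_n$. If it returns $J$, then*
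$$\sum_{(a,\delta)\in J}\frac{g_a}{\delta^2}\le4H,\qquad\omega(\mathrm{Cov}(J))\ge0.09,\qquad\omega(\mathrm{Exp}(J))\le0.11.$$

**Step 1.** Suppose that user $b$ performs the test $(a,\delta)$ without quitting, and write $d=d_{a,b}$. In the survey and in the pass respectively,
$$d\ge2\delta\ \Rightarrow\ \text{flagged}\ \Rightarrow\ d\ge\tfrac32\delta,\qquad d\ge\tfrac32\delta\ \Rightarrow\ \text{removed}\ \Rightarrow\ d\ge\delta.\tag{4}$$
In particular, no test is executed twice.

The probe makes at most $17\ell/\delta^2\le17\ell H/u$ pulls. The shortfall of any initial part of it is at most
$$\min\{17\ell(g_a+d)/\delta^2,\ 67\ell H\}.\tag{5}$$
For the second bound, (2) gives $17\ell(g_a+2\delta)/\delta^2+16\ell/\delta$, and we use $g_a/\delta^2\le H$ and $1/\delta\le\sqrt{H/u}\le H$.

**Step 2.** For the analysis we maintain a set $P'\subset P$, initially equal to $P$. A user leaves $P'$ when it leaves $P$. At the start of round $h$ we also remove from $P'$, and call *irregular*, the users with
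$$L_b:=\frac hA\sum_a\frac{d_{a,b}}{g_a}>H.$$

In the survey, user $b$ is drawn for $(a,\delta)$ at most $128\ell h\delta^2/(Ag_a)$ times in expectation. Sum the bounds of Step 1 over the draws of $b$. The expected sum is $O(\ell^3H/u)$ for the number of pulls and $O(\ell^3(H+L_b))$ for the shortfall.

The draws are independent, and one draw contributes at most $17\ell H/u$ and $67\ell H$ to these sums. The same orders therefore hold whp. By (1), the noise is $O(\ell H)$. Hence no user of $P'$ quits the survey.

**Step 3.** The survey follows the same order as the pass. So the sets $P$ and $P'$, at the moment a test is considered, do not depend on the draws made for that test in this round. We apply Chernoff's bound to these draws, using (4) and Step 2. Whp:

- If $\omega\{b\in P:d_{a,b}\ge3\delta/2\}<q/2$, the test is not executed.
- If $\omega\{b\in P':d_{a,b}\ge2\delta\}>4q$, the test is executed.

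By the first point, each executed test removes weight at least $q/2$. The tests $J_h$ executed in round $h$ thus satisfy
$$\sum_{(a,\delta)\in J_h}g_a/\delta^2\le2h.\tag{6}$$
Summing over $h$ gives the bound $4H$. Each pass takes at most $34\ell H/u$ sweeps. With Step 2 and the caps, this proves the claims on duration and shortfall.

**Step 4.** By the second point, at the end of round $h$ every test of the round has $\omega\{b\in P':d_{a,b}\ge2\delta\}\le4q$. Consider the sum $\sum_{b\in P'}\omega(b)d_{a,b}^2$.

For each tested $\delta$, the users with $2\delta\le d_{a,b}<4\delta$ contribute at most $64g_a/h$. Those below twice the smallest tested $\delta$ contribute at most $16g_a/h$. If arm $a$ has no test, then $d_{a,b}^2\le1<g_a/h$. In all cases,
$$\sum_{b\in P'}\omega(b)d_{a,b}^2\le\ell g_a/h\qquad\text{at the end of round }h.\tag{7}$$
Throughout round $h$ the sum is therefore at most $2\ell g_a/h$. This also holds in the first round, where $h<2u$. By Cauchy–Schwarz and $g_a\ge u$,
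$$\sum_{b\in P'}\omega(b)d_{a,b}\le g_a\sqrt{2\ell/(hu)}\qquad\text{throughout round }h.\tag{8}$$

**Step 5.** By (8), $\sum_{b\in P'}\omega(b)L_b\le\sqrt{2\ell h/u}$ at the start of round $h$. By (1), the sum of these bounds over $h$ is at most $5H/\sqrt\ell$. By Markov's inequality, the irregular users have total weight at most $5/\sqrt\ell$.

Let $D_b$ be the sum of $d_{a,b}/\delta^2$ over the tests whose execution begins while $b\in P'$. By (6) and (8), $\sum_b\omega(b)D_b\le10H/\sqrt\ell$. Call $b$ *exceptional* if it is ever irregular or if $D_b>H$. The exceptional users have weight at most $15/\sqrt\ell\le0.01$.

Any other user has shortfall at most $51\ell H$ at all times in each pass, by (5) and (6). It therefore never quits a pass.

**Step 6.** Suppose that the algorithm returns $J$. Weight at least $0.1$ has left $P$. By (4), the non-exceptional users among them are covered, so $\omega(\mathrm{Cov}(J))\ge0.09$.

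Before the last test we had $\omega(P)>0.9$. The non-exceptional users of that set were in $P'$ at the start of every execution, so they are not expensive. Hence $\omega(\mathrm{Exp}(J))\le0.11$.

Suppose instead that the algorithm fails. Then $\omega(P')\ge0.89$, and (7) holds with $h=H=\ell^2R$. Lemma 1 applies to $\lambda=\omega(\cdot\mid P')$ and gives $R\le5\mathfrak R^\star_n$. ∎

### B.3. Dividing a cell

Let $p_{a,b}$ be the probability that a trial of $a$ by $b$ succeeds at level $z$. It equals $1$ if $\mu_{a,b}\ge z+2u$, and $0$ if $\mu_{a,b}<z$. The *potential* of a cell is
$$\Phi(S,W,z)=\sum_{b\in S}\sum_{a\in W}p_{a,b}.$$
A cluster is *cut* when its users are sent to more than one cell.

**Lemma 3** *Whp, Algorithm 2 has the following properties.*

*(i) It takes $O(\ell^9R/u)$ sweeps and gives each user shortfall $O(\ell^{10}R)$. It fails only if $R\le5\mathfrak R^\star_n$.*

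*(ii) Every $a\in W$ with $\sum_{b\in S}p_{a,b}\ge A/k$ survives the pruning. A cell with $\Phi<1/4$ is closed.*

*(iii) Every child that is not promoted has at most $0.92$ times the potential of its parent.*

*Moreover, a given cluster contained in $S$ is cut with probability at most $10/\ell^2$.*

**Step 1.** In the pruning, arm $a$ has $(\ell k/A)\sum_{b\in S}p_{a,b}$ successes in expectation. Whp it survives if $\sum_bp_{a,b}\ge A/k$, and it is removed if $\sum_bp_{a,b}<A/(4k)$. Since $k\le A$, this proves (ii). The potential $\Phi_1$ after pruning is at least $|W|A/(4k)$.

A user with $\sum_{a\in W}p_{a,b}\ge|W|/k$ has at least $|W|/k$ arms of mean at least $z$ in $W$. Whp one of them is broadcast, and the user is promoted. So every remaining user has $\sum_{a\in W}p_{a,b}<|W|/k$. Let $\Phi_2$ be the potential of the remaining users.

**Step 2.** Recruitment has $32\ell^2k\Phi_2/|W|$ successes in expectation. If $\Phi_2\ge\Phi_1/2$, this is at least $4A\ell^2$. So whp the algorithm returns at line 3 only if $\Phi_2<\Phi_1/2$, and then (iii) holds.

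Likewise, whp it continues only if $\Phi_2\ge|W|A/(32k)$. Define
$$\omega^\star(b)=\sum_{a\in W}p_{a,b}\big/\Phi_2\le32/A.$$
View the trials as the start of an infinite independent sequence. The successful users are then independent draws from $\omega^\star$, and all have $\mu^\star_b\ge z$. Whp each user appears at most $64\ell$ times in the first batch, and $\omega(b)\le64/A$.

To prove (iii), it remains to show that each later unpromoted child has $\omega^\star$-weight at most $0.92$.

**Step 3.** A value $y$ obtained at line 4 errs by at most $e(y):=\sqrt{g(y)/(\ell H)}$. The function $e$ is $\frac12$-Lipschitz, so both $y+e(y)$ and $y-e(y)$ increase with $y$. Thus at least half of the entries for arm $a$ have mean at most $v_a+e(v_a)$, and at least half have mean at least $v_a-e(v_a)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp
$$\omega^\star\{\mu_{a,b}>v_a+e(v_a)\}\le0.6,\qquad\omega^\star\{\mu_{a,b}<v_a-e(v_a)\}\le0.6.\tag{9}$$

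If $v_a\ge z-u$, then $e(v_a)\le u$. The broadcast of $a$ promotes every user with $\mu_{a,b}\ge z-2u$, so (iii) follows from (9). If no arm has $v_a\ge z-u$, Lemma 2 applies.

**Step 4.** The second batch is independent of $v$. Given $v$, there are at most $2^{A\ell}$ possible sets $J$. Apply Hoeffding's inequality to the $A\ell^2$ draws and take a union bound. Whp $\omega$ and $\omega^\star$ differ by at most $0.01$ on all the sets $\mathrm{Cov}(J)$ and $\mathrm{Exp}(J)$. For the returned list,
$$\omega^\star(\mathrm{Cov}(J))\ge0.08,\qquad\omega^\star(\mathrm{Exp}(J))\le0.12.$$

Line 6 takes at most $8\ell^7H/u$ sweeps. By (1), its noise is at most $3\ell^3H$. Each of its means errs by at most $r=\delta/\ell^3$. Whp all thresholds lie in $[\delta/4,\delta/2]$. There are three kinds of children.

- *The quitters.* A user who is not expensive has shortfall at most $10\ell^7H$ at all times, and does not quit. This child has weight at most $0.12$.
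- *The child of a test and a sign.* Its users deviate from $v_a$ in that direction by at least $\delta/4-r$. This exceeds $e(v_a)$, because $e(v_a)\le\delta/\sqrt\ell$. By (9), its weight is at most $0.6$.
- *The last child.* It contains no covered user, so its weight is at most $0.92$.

This proves (iii).

**Step 5.** Whp each user makes $O(\ell^2k)$ trials. Each has $O(\ell^5/u^2)$ pulls and, by (2), shortfall $O(\ell^5/u)$. Recall that $k/u\le R$.

At line 4, each entry makes at most $\ell^2H/u+1$ pulls. It had not stopped before its last pull, so its shortfall is at most $\ell^2H+\sqrt{\ell^3H/u}+2$. Line 5 is covered by Lemma 2, and line 6 by its cap. Adding these bounds proves (i).

**Step 6.** Fix a cluster contained in $S$. A broadcast cuts it only if the threshold is within $u/\ell^2$ of its largest mean among the broadcast arms. This has probability at most $2/\ell^2$, and there are at most two broadcasts.

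At line 6 all users of the cluster have the same planned sequence of shortfalls. They all quit or all finish, unless $Z$ is within $3\ell^3H$ of the largest partial sum of that sequence. This has probability at most $6/\ell^5$.

Finally, the threshold of a test has distribution function $F(x)=\min\{1,e^{-\ell(1-2x/\delta)}\}$. Hence $F(d-r)\ge e^{-4/\ell^2}F(d+r)$, where $d$ is the common value of $d_{a,b}$ in the cluster. Consider the first test with $\tau\le d+r$, if there is one. No user of the cluster is assigned to an earlier test.

The thresholds are independent. So, given which test this is, we have $\tau\le d-r$ with probability at least $e^{-4/\ell^2}$. In that case all users of the cluster are assigned to this test. They have the same sign, because $\tau>0$ whp. The total probability of a cut is at most $10/\ell^2$. ∎

### B.4. Proofs of Theorems 1 and 2

**Step 1.** Potentials are at most $AB$, and a level is raised at most $86$ times. By Lemma 3(ii) and (iii), a run has $O(\log(2AB))$ generations, which is at most $\ell$. By Lemma 3(i), we always have $\widehat R\le10\mathfrak R^\star_n$.

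Let $G_b=\mu^\star_b-\beta_b$ at the start of a phase. Every cell containing $b$ in that phase has $\mu^\star_b-z\le G_b+8\varepsilon$. The regret of a pull is $\mu^\star_b-z$ plus its shortfall, and a waiting pull costs at most $G_b$. The check is bounded in the same way, using (2). Since there are $\ell$ runs, the phase costs user $b$ at most
$$O\big(\ell^{12}(R+G_bR/u)\big).\tag{10}$$

**Step 2.** Call cluster $c$ *served* in phase $j$ if $B_ck_j\ge A$. It is then served in all earlier phases. We claim that, whp, its users have $\beta_b\ge\mu^\star_b-2^{-j}$ when phase $j$ is completed. By induction we may assume that $\beta_b\ge\mu^\star_b-2\varepsilon$ at the start of the phase, which is trivial for $j=1$.

Suppose first that the cluster has no arm with gap in $(\varepsilon/2,2\varepsilon]$. Then its champions have gap at most $\varepsilon/2$, and the first probe of the check proves the claim.

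Otherwise, consider such an arm and an optimal arm. For each user of the cluster, one of these two arms differs in mean from its champion by an amount in $(\varepsilon/4,2\varepsilon]$. The mean of that arm is not below the floor. The probability that no user draws its arm is at most $e^{-\ell kB_c/A}\le e^{-\ell}$. So whp the check fires.

**Step 3.** In each run, the grid cuts the cluster with probability at most $1/4$. By Lemma 3, the cluster is cut at any point of the run with conditional probability at most $1/4+10/\ell\le1/2$. Whp at least $\ell/4$ runs do not cut it. At most $\ell/1000$ runs are abandoned, so some complete run keeps it in one cell.

In that run its initial level exceeds $\mu^\star_b-80u$. By (3), its level never exceeds $\mu^\star_b+6u$. So the level is raised fewer than $86$ times, and the last cell of the cluster is closed by pruning, at some level $z$.

Suppose that $\mu^\star_b\ge z+2u$. Then an optimal arm has $p_{a,b}=1$ for all $B_c\ge A/k$ users of the cluster. This arm was in $W$ when level $z$ was reached, and by Lemma 3(ii) it is never pruned at that level. This is a contradiction. Hence $\mu^\star_b<z+2u\le\beta_b+8u=\beta_b+\varepsilon$, which proves the claim.

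**Step 4.** We prove Theorem 1. All clusters are always served, so $G_b\le16u$. Every phase that is played has $k/u\le nu$, and hence $k/u\le\sqrt{kn}$. By (10), a phase with $\varepsilon\ge\Delta/10$ costs
$$O\big(\ell^{12}(\mathfrak R^\star_n+\min\{k/\Delta,\sqrt{kn}\})\big).$$

If $\varepsilon<\Delta/10$, all champions are optimal and the check cannot fire. An arm with gap $\Delta'\ge\Delta$ is at least $\Delta'/2$ below the floor, so its probe stops after $O(\ell/\Delta'^2)$ pulls. The phase costs $O(\ell^2k/\Delta)$, and here $k/\Delta\le k/u\le\sqrt{kn}$.

Suppose that the algorithm stops at step size $u$. The final $n$ sweeps cost at most $16nu$, and they cost nothing if $16u<\Delta$. The stopping rule gives $nu<\widehat R$ or $nu<k/u$. In the second case $nu\le\sqrt{kn}$, and also $nu\le16k/\Delta$ when $16u\ge\Delta$. Summing over at most $\ell$ phases proves Theorem 1.

**Step 5.** We prove Theorem 2. Put $\eta_b=A/(\rho B_{c(b)})$. The cluster of $b$ is served whenever $\varepsilon\ge\eta_b$, so $G_b\le16u+2\eta_b$ in every phase.

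We have $k\le1+8\rho u$. Every phase that is played therefore has $R\le10\mathfrak R^\star_n+\sqrt n+8\rho$, as well as $R/u\le n$. By (10), it costs
$$O\big(\ell^{12}(\mathfrak R^\star_n+\sqrt n+\rho+n\eta_b)\big).$$

At the stop, either $nu<\widehat R$ or $nu^2<1+8\rho u$. The latter implies $nu\le\sqrt n+8\rho$. The final sweeps cost at most $16nu+2n\eta_b$, which completes the proof. ∎

### B.5. Proof of Theorem 4

**Step 1.** Let $\ell'=\lceil c_0\log(2BN)\rceil$. For $2^i<N$, let $\mathcal G_i$ be the set of users whose $\ell'$-th visit falls in $(2^{i-1},2^i]$.

After time $2^i$ we run a separate copy of `Scout` on $\mathcal G_i$, with each block of $2^i$ steps serving as a sweep. The first visit of a user in a block is given to the algorithm, and its later visits repeat the same arm. We use the tuning of Theorem 2 with
$$n_i=\lfloor N/2^i\rfloor,\qquad\rho_i=\sqrt{ACn_i/|\mathcal G_i|}.$$
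A user that does not yet belong to a running group pulls an arbitrary arm.

By Chernoff's bound, the following hold with probability at least $1-1/N$.

- Every $b\in\mathcal G_i$ has $\ell'/2\le2^i\Upsilon(b)\le4\ell'$.
- Every $b\in\mathcal G_i$ appears at most $8\ell'$ times in each block, and at least once in each complete block.
- Every user makes at most $8\ell'$ visits outside a running group.

**Step 2.** Let $N_b$ be the number of visits of $b$. The visits outside running groups cost at most $\sum_b\mathbb E\min\{N_b,8\ell'\}\le\sqrt{8\ell'BN}$.

Arrivals are independent of rewards, so we may condition on an arrival sequence with the above properties. By Theorem 2, group $i$ costs
$$\widetilde O\Big(|\mathcal G_i|\big(\mathfrak R^\star_{n_i}+\sqrt{n_i}\big)+\sqrt{AC|\mathcal G_i|n_i}\Big).$$
For $b\in\mathcal G_i$ we have $n_i\le\lfloor N\Upsilon(b)\rfloor$. In particular $\sum_i|\mathcal G_i|n_i\le N$. Summing over the $O(\log N)$ groups with Cauchy–Schwarz gives the result. ∎

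## C. Technical details for the lower bounds.

### C.1. Proof of Theorem 3(a)

Fix $m$ users. Let $a$ be the suboptimal arm that they pull least often, in expectation, on the given instance. The expected number of these pulls is at most $1/(16\varepsilon^2)$ and at most $mn/4$.

Raise the mean of $a$ to $\frac12+\varepsilon$ for these users. The Kullback–Leibler divergence between the two histories is at most $1/8$, so their total variation distance is at most $1/4$. On the new instance, with probability at least $1/4$, these users pull $a$ fewer than $mn/2$ times. Their average regret is therefore at least $n\varepsilon/8$. ∎

### C.2. Proof of Theorem 3(b)

**Step 1.** Let $K=K_0n^5$ for a large absolute integer $K_0$. Put $m=3Kn$, $B=2Km$ and $\Delta=1/(2\sqrt n)$. There are $K$ clusters and $A=2K+1$ arms. In the null model:

- a default arm has mean $\frac12$;
- $K$ candidate arms have mean $\frac12-\Delta$;
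- for $i\le K$, marker arm $i$ has mean $\frac14$ for cluster $i$ and $0$ for the others.

Model $(i,j)$ raises candidate $j$ to $\frac12+\Delta$ for cluster $i$ only. A policy that knows this model pulls marker $i$ for $O(\log n)$ steps and then commits. Hence $\mathfrak R^\star_n=O(\log n)$.

Draw the clusters of the users independently and uniformly. Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of the observed history.

**Step 2.** Let $\pi_b(i)$ be the final posterior probability that $c(b)=i$ under the null model. Let $\Lambda_{b,j}$ be the likelihood ratio of the mean $\frac12+\Delta$ to the mean $\frac12-\Delta$, for the rewards of $b$ on candidate $j$. The clusters are independent and the action probabilities cancel, so
$$\frac{d\mathbb P_{ij}}{d\mathbb P_0}=\prod_b(1+Y_b),\qquad Y_b=\pi_b(i)(\Lambda_{b,j}-1).$$
Each factor is the likelihood ratio for changing user $b$ alone, so $\mathbb E_0Y_b=0$. We use $-\log(1+y)\le-y+y^2/(1+y)$ and $1+Y_b\ge\min\{1,\Lambda_{b,j}\}$. This gives
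$$\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\sum_b\mathbb E_0\big[V_b\max_i\pi_b(i)\big],\qquad V_b=\sum_{j\text{ pulled by }b}\big(\Lambda_{b,j}^2+\Lambda_{b,j}^{-1}\big).$$

**Step 3.** At any time, all indices whose marker $b$ has not pulled have the same posterior probability, which is at most $1/(K-n)$. So $b$ pulls its own marker with probability at most $n/(K-n)$. This is also the expected posterior mass of the indices whose markers it has pulled. Hence $\mathbb E_0\max_i\pi_b(i)\le4n/K$.

The sum $V_b$ has at most $n$ terms, which we order by first pull. Each likelihood ratio in it is the exponential of a Gaussian martingale, minus its compensator, with total conditional variance at most $4\Delta^2n=1$. Thus $\mathbb E_0\Lambda^4\le e^6$ and $\mathbb E_0\Lambda^{-2}\le e^3$, so $\mathbb E_0V_b^2\le(25n)^2$.

By Cauchy–Schwarz, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$ over $(i,j)$ is at most
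$$\frac{50Bn}{K^2}\sqrt{\frac nK}=\frac{300}{\sqrt{K_0}}.$$

**Step 4.** Let $M_{ij}$ be the number of pulls of candidate $j$ by cluster $i$. Let $X_{ij}$ be its conditional expectation given the history, computed in model $(i,j)$. In that model the posterior probability of $c(b)=i$ is at most $\pi_b(i)\max\{1,\Lambda_{b,j}\}$. Therefore $\sum_{i,j}\mathbb E_0X_{ij}\le2Bn^2$, and the average over $(i,j)$ is at most $4mn^2/K$.

For large $K_0$, some pair thus has both $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le1/200$ and $\mathbb E_0X_{ij}\le mn/200$. Markov's and Pinsker's inequalities give $\mathbb P_{ij}(X_{ij}\ge mn/10)\le0.1$. By Markov's inequality given the history, $M_{ij}\ge mn/2$ has probability at most $0.3$ in this model.

Every cluster has at least $m$ users with probability at least $1-Ke^{-m/4}\ge0.9$. So, with probability at least $0.6$, all clusters are this large and $M_{ij}<mn/2$. On this event the users of cluster $i$ lose at least $n\Delta/2$ on average. Some fixed partition with all $B_c\ge m$ therefore gives them average regret at least $0.3\,n\Delta=0.15\sqrt n$. ∎
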